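\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rmax}{r_{\max}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ga}{Ga}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Minimax posterior contraction for low-rank latent-cluster regression with mixed outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of reduced-rank regressions are used to cluster units on which continuous, binary and count outcomes are recorded together. For such a model with a multiplicative gamma process prior, Huang and Kang obtained the posterior contraction rate $(d_n\log n/n)^{1/2}$, where $d_n$ is the nominal number of parameters. They assumed identifiability and the existence of a sieve. We keep their model and prior, replace these assumptions by explicit conditions, and prove the minimax rate $(d_n/n)^{1/2}$. The constants do not depend on the number $p$ of predictors, the number $q$ of responses or the nominal rank. If the likelihood is raised to any fixed power below one, the same prior also adapts to the unknown true ranks. In particular, when $p+q$ grows polynomially in $n$, the rate is $\{r(p+q)/n\}^{1/2}$ with $r\ge1$ the largest true rank. There is no logarithmic factor and no lower bound on the nonzero singular values. The proofs rest on a dimension-free inverse bound for mixed-response mixtures and a doubling inequality for the prior. Rates for singular subspaces and for the posterior similarity matrix follow.
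\end{abstract}

\section{Introduction}

A health record may hold laboratory values, diagnoses and visit counts for one patient, along with many covariates. A few combinations of the covariates often drive all of these outcomes, and the combinations can differ between unobserved groups of patients. Huang and Kang \cite{HK} model such data by a mixture of $K$ reduced-rank regressions with Gaussian, Bernoulli and negative binomial responses. Each $p\times q$ coefficient matrix is a product of two factors with $\rmax$ columns, and the columns receive the multiplicative gamma process (MGP) prior of \cite{BD}.

The main result of \cite[Section 5]{HK} is posterior contraction, in Hellinger distance and for the parameters, at rate
\[
\sqrt{d_n\log n/n},\qquad d_n\asymp K\rmax(p+q),
\]
for fixed $K$ and $\rmax$ and $d_n\log n=o(n)$. Three questions remain. The first is whether the logarithm is needed. The second is whether the prior adapts to the true ranks, as it was designed to do. The third concerns the passage from densities to parameters. It uses a linear inverse inequality, which \cite{HK} asserts on the basis of assumed identifiability. If $p$ and $q$ grow, the constant in that inequality has to be controlled.

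We address these questions in turn.
\begin{enumerate}
\item The ordinary posterior contracts at rate $\sqrt{d_n/n}$, and $p$, $q$ and $\rmax$ may all grow (Theorem~\ref{thm:main}). This rate is minimax (Theorem~\ref{thm:lower}).
\item A tempered posterior with the same prior attains the minimax rate for the true ranks whenever $p+q\ge n^\gamma$ for some fixed $\gamma>0$. Theorem~\ref{thm:main} gives an explicit bound for smaller $p+q$ as well.
\item The inverse inequality holds on the whole noncompact parameter space, with unknown dispersions and a constant free of $p$ and $q$ (Theorem~\ref{thm:inverse}).
\end{enumerate}
For example, let the true ranks be bounded and $p=q=\rmax=n^{1/3}$. The squared rate given by the formula of \cite{HK} is $n^{-1/3}\log n$. Ours is $n^{-1/3}$ for the ordinary posterior and $n^{-2/3}$ after tempering.

Section~\ref{sec:related} reviews earlier results. Sections~\ref{sec:model} and~\ref{sec:prior} recall the model and the prior, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:disc} discusses their limits. All proofs are in Appendix~\ref{app}.

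\section{Related Work}\label{sec:related}

For mixtures of generalized regressions, the closest theory is that of Do, Do and Nguyen \cite{DDN}. They prove inverse bounds and nearly parametric posterior rates on compact parameter sets of fixed dimension, with constants that depend on the true parameter. Later results for mixtures of experts \cite{BNHR} and overspecified regression mixtures \cite{KLNH} likewise involve a logarithmic loss or constants tied to the truth. Dimension-free inverse bounds are known for Gaussian location mixtures with known covariance and bounded means \cite{DWYZ,PRH}. Those papers allow components to merge, which we do not. They do not treat covariates, discrete responses or unknown dispersions.

For a single low-rank regression, the squared rate $r(p+q)/n$ is attained by rank-penalized least squares \cite{BSW}. Rank-adaptive Bayesian bounds with logarithmic factors appear in \cite{Alq,CBM,Han}. Gao and Zhou \cite{GZ} obtain rate-optimal rank adaptation in sparse principal component analysis with a prior built for that purpose. Wang and Yang \cite{WY} analyze Gibbs posteriors for factorized models through singular learning theory. We know of no earlier logarithm-free, rank-adaptive rate for the MGP prior, even for $K=1$ and Gaussian responses.

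Several of our tools are established. Logarithms can be removed by comparing the prior mass of neighborhoods of different radii \cite{GGV,Zhang,Catoni}. Khribch and Alquier \cite{KA} develop this for the tempered posteriors of \cite{BPY}, under an assumption on the localized prior. Our task is to prove such a comparison for the MGP, with the true rank in place of the nominal one. For the ordinary posterior we also use the square-root argument of Walker \cite{Walker}. The compactness argument in Lemma~\ref{lem:finite} follows the pattern of \cite{Chen,HN}. The threshold of $2K-1$ discrete coordinates is familiar from \cite{Teicher,AMR,TMM}, and we pass to many responses by an inequality of Kontorovich \cite{Kon}.

\section{The Latent-Cluster Low-Rank Model}\label{sec:model}

We observe $n\ge3$ independent copies of $(X,Y)$, where $X\in\R^p$ has law $P_X$ and $Y$ has $q$ coordinates. A hidden label $Z$, independent of $X$, equals $k\in\{1,\dots,K\}$ with probability $\pi_k$. The conditional density of $Y$ is
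\[
f_\theta(y\mid x)=\sum_{k=1}^K\pi_k\prod_{j=1}^q f_j\{y_j;\eta_{kj}(x),\psi_j\},
\qquad \eta_k(x)=\mu_k+B_k^\top x .
\]
Each $f_j(\cdot\,;\eta,\psi)$ is of one of three types:
\begin{itemize}
\item Gaussian with mean $\eta$ and precision $\psi$, for $j\in\mathcal J_{\rm G}$;
\item Bernoulli with log odds $\eta$, for $j\in\mathcal J_{\rm B}$, where we put $\psi_j=1$;
\item negative binomial with mass $\binom{y+\psi-1}{y}e^{\eta y}(1+e^\eta)^{-y-\psi}$, for $j\in\mathcal J_{\rm NB}$.
\end{itemize}
The last law is a Poisson law whose mean is $e^\eta$ times a $\Ga(\psi,1)$ variable. We write $\tilde x=(1,x^\top)^\top$ and $b_{kj}=(\mu_{kj},B_{k,\cdot j}^\top)^\top$, so that $\eta_{kj}(x)=b_{kj}^\top\tilde x$.

\section{Priors and Posterior}\label{sec:prior}

The prior $\Pi$ is that of \cite{HK}, with arbitrary fixed positive hyperparameters. The weights are Dirichlet and $\mu_k\sim\mathcal N(0,\sigma_\mu^2I_q)$. The Gaussian precisions and negative binomial sizes have gamma priors. Further, $B_k=L_kR_k^\top$, where the $h$th columns of $L_k\in\R^{p\times\rmax}$ and $R_k\in\R^{q\times\rmax}$ have conditionally independent centered normal entries of precision $\phi_k\delta_{k1}\cdots\delta_{kh}$, and
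\[
\phi_k\sim\Ga(a_\phi,b_\phi),\qquad \delta_{k1}\sim\Ga(a_1,1),\qquad \delta_{kh}\sim\Ga(a_2,1)\quad(h\ge2).
\]
These ingredients are otherwise independent, and none is truncated. For a fixed $\alpha\in(0,1]$ let
\[
\Pi_\alpha(d\theta\mid\text{data})\propto\prod_{i=1}^n f_\theta(Y_i\mid X_i)^\alpha\,\Pi(d\theta).
\]
The ordinary posterior is $\alpha=1$. We call the posterior tempered when $\alpha<1$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Targets and metrics}

Let $P_\theta$ be the law of $(X,Y)$, let $\theta_0$ be the true parameter, and let $\E_0$ denote expectation under it. Integrals of densities are taken against $dy\,P_X(dx)$, with counting measure in the discrete coordinates. Put $d_H^2(\theta,\theta')=\frac12\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2$. For a permutation $\tau$ of the labels put
\[
\|\theta-\theta'\|_\tau^2=\sum_k\Big\{(\pi_k-\pi'_{\tau(k)})^2+\|\mu_k-\mu'_{\tau(k)}\|^2+\|B_k-B'_{\tau(k)}\|_F^2\Big\}+\sum_j\log^2(\psi_j/\psi_j'),
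\]
and $d_\Theta(\theta,\theta')=\min_\tau\|\theta-\theta'\|_\tau$. Near $\theta_0$ this is equivalent to the parameter distance of \cite{HK}, uniformly in $p$ and $q$.

\subsection{Assumptions}

Fix $K$, a number $A\ge1$, and a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$.

\paragraph{(A1) Design.} For every unit vector $v\in\R^{p+1}$ and every $t>0$,
\[
\E\exp(|v^\top\tilde X|/A)\le2,\qquad \Prob(|v^\top\tilde X|\le t)\le\omega(t).
\]

\paragraph{(A2) True parameter.} For all $k$ and $j$, we have $\pi_{0k}\ge1/A$, $\|b_{0kj}\|\le A$, $|\log\psi_{0j}|\le A$, and $\rank B_{0k}\le\rmax\le A\min(p,q)$.

\paragraph{(A3) Distinct components.} For all $k\ne l$ and all $T\subset\mathcal J_{\rm B}$ with $|T|\le2K-2$,
\[
\sum_{j\notin T}\|b_{0kj}-b_{0lj}\|^2\ge1/A .
\]

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $K$, $A$, $\omega$, $\alpha$ and the hyperparameters.

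\begin{remark}[Scope of the assumptions]
Every isotropic log-concave design satisfies (A1) with universal $A$ and $\omega$. For fixed $p$, so does any bounded design that gives no mass to affine hyperplanes, with suitable $A$ and $\omega$. Assumption (A3) allows heavily overlapping clusters: one Gaussian or count response on which two components differ by a fixed amount is enough for that pair.

The number $2K-2$ cannot be lowered. Take $K\ge2$, exactly $2K-2$ responses, all Bernoulli, and $B_k=0$. Let component $k$ have success probability $s_k$ in every coordinate. The law of $Y$ then depends on $\sum_k\pi_k\delta_{s_k}$ only through $2K-2$ moments, and these do not determine its $2K-1$ parameters \cite{Teicher}.
\end{remark}

\subsection{Posterior contraction and optimality}

Let $\bar r_k=\max(1,\rank B_{0k})$ and $J_n=\lceil\log n/\log(p+q)\rceil$. Define the nominal and the adaptive dimension by
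\begin{align*}
d_n&=K-1+Kq+K\rmax(p+q)+|\mathcal J_{\rm G}|+|\mathcal J_{\rm NB}|,\\
d_n^*&=\sum_{k=1}^K\Big\{\bar r_k(p+q)+\min(p,q)\min(\rmax,\bar r_kJ_n)\Big\}.
\end{align*}
The first is the dimension used in \cite{HK}, and $d_n^*\le2d_n$.

\begin{theorem}[Posterior contraction]\label{thm:main}
Assume (A1)--(A3). Let $D_n=d_n$ if $\alpha=1$ and $D_n=d_n^*$ if $\alpha<1$, and put $\varepsilon_n=\sqrt{D_n/n}$. There are $c$ and $C$ such that, whenever $D_n\log n\le cn$,
\[
\E_0\int\big\{d_H^2(\theta,\theta_0)+1\wedge d_\Theta^2(\theta,\theta_0)\big\}\,\Pi_\alpha(d\theta\mid\mathrm{data})\le C\varepsilon_n^2 .
\]
In particular, $\E_0\Pi_\alpha\{\max(d_H,d_\Theta)(\theta,\theta_0)>M\varepsilon_n\mid\mathrm{data}\}\le C/M^2$ for $0<M\le1/\varepsilon_n$.
\end{theorem}

The conclusions of \cite{HK} correspond to $\alpha=1$ and $M=\sqrt{\log n}$. Here $M$ may grow arbitrarily slowly. The next result takes the place of the identifiability assumption.

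\begin{theorem}[Dimension-free inverse bound]\label{thm:inverse}
Under (A1)--(A3), every $K$-component parameter $\theta$, of any size and any ranks, satisfies
\begin{equation}\label{eq:inverse}
\TV(P_\theta,P_{\theta_0})\ge c\,\{1\wedge d_\Theta(\theta,\theta_0)\}.
\end{equation}
\end{theorem}

Assumption (A3) and the second part of (A1) enter Theorem~\ref{thm:main} only through \eqref{eq:inverse}. That theorem therefore also covers discrete designs for which \eqref{eq:inverse} is known or assumed.

\begin{theorem}[Local minimax lower bound]\label{thm:lower}
Assume (A1)--(A3) and let $s=(p+q)\sum_k\bar r_k\le n$. Let $\mathcal U$ be the set of $\theta$ that satisfy (A2) and (A3) with $2A$ in place of $A$, have $\rank B_k\le\bar r_k$ for all $k$, and have $d_\Theta^2(\theta,\theta_0)\le s/n$. Then
\[
\inf_{\hat\theta}\sup_{\theta\in\mathcal U}\E_\theta\{1\wedge d_\Theta^2(\hat\theta,\theta)\}\ge cs/n ,
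\]
where $\hat\theta$ ranges over possibly randomized estimators. The same holds for the loss $d_H^2$.
\end{theorem}

For $\rmax\le\min(p,q)$, the ordinary posterior is thus minimax over ranks at most $\rmax$. The tempered posterior matches the lower bound for the true ranks whenever $d_n^*\asymp s$. Any one of the following suffices: $p+q\ge n^\gamma$ for a fixed $\gamma>0$; $\rmax\lesssim\max_k\bar r_k$; or $\rmax\min(p,q)\lesssim\max(p,q)$.

\subsection{Eigenspaces and the posterior similarity matrix}

Align the labels of $\theta$ with those of $\theta_0$ by a permutation attaining $d_\Theta$. Let $P_k$ and $P_{0k}$ project onto the leading $\rank B_{0k}$ left singular vectors of $B_k$ and $B_{0k}$. Let $g$ be the smallest nonzero singular value among the $B_{0k}$, assumed not all zero.

\begin{corollary}[Predictor-side eigenspaces]\label{cor:eig}
Under the conditions of Theorem~\ref{thm:main}, for $0<M\le1/\varepsilon_n$,
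\[
\E_0\Pi_\alpha\Big(\sum_k\|P_k-P_{0k}\|_F^2>8M^2\varepsilon_n^2/g^2\ \Big|\ \mathrm{data}\Big)\le C/M^2 .
\]
\end{corollary}

The partition recovery theorem of \cite{HK} assumes, in condition (B8$'$), that the true label is almost surely more probable than every other label given $(X,Y)$. This cannot hold for $K\ge2$: all component densities are positive, so every label has positive conditional probability. We therefore compare the posterior similarity matrix with the matrix available to someone who knows $\theta_0$. Let $\gamma_\theta(x,y)$ be the vector of conditional label probabilities. For $i\ne i'$ put
\[
S_{ii'}(\theta)=\gamma_\theta(X_i,Y_i)^\top\gamma_\theta(X_{i'},Y_{i'}),
\]
and let $S_{ii}(\theta)=1$ and $S=\int S(\theta)\,\Pi_\alpha(d\theta\mid\text{data})$. For $\alpha=1$, $S_{ii'}$ is the posterior probability that $Z_i=Z_{i'}$.

\begin{corollary}[Posterior similarity matrix]\label{cor:psm}
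Under the conditions of Theorem~\ref{thm:main},
\[
n^{-2}\,\E_0\|S-S(\theta_0)\|_F^2\le C\varepsilon_n^2 .
\]
\end{corollary}

\section{Discussion and Conclusion}\label{sec:disc}

The posterior proposed in \cite{HK} is minimax in growing dimension without any change to its prior. After tempering, that prior also adapts to rank at the exact rate in the regimes listed after Theorem~\ref{thm:lower}.

The results have limits. The number of clusters is fixed and known, and the constant in Theorem~\ref{thm:inverse} comes from a compactness argument, so it is not explicit. Our assumptions and those of \cite{HK} are not nested. We allow unbounded predictors, but (A1) excludes discrete ones, for which identifiability can fail \cite{Hennig}. We prove rank adaptation only for $\alpha<1$, and we do not claim that the second term of $d_n^*$ is sharp. Finally, the theorems concern exact posteriors and do not cover the variational algorithm of \cite{HK}.

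\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app}

\subsection{Step 0: An upper bound on the Kullback--Leibler divergence}

\begin{lemma}\label{lem:kl}
Let $\theta,\theta'$ have weights at least $1/(2A)$ and $|\log\psi_j|,|\log\psi_j'|\le2A$, and suppose $\|\theta-\theta'\|_{\rm id}\le c_0:=1/(2A)$. Then the Kullback--Leibler divergence between the two laws of $(X,Y,Z)$ is at most $C\|\theta-\theta'\|_{\rm id}^2$. Hence so is $\KL(P_\theta\|P_{\theta'})$.
\end{lemma}

\begin{proof}
We claim that, with $\Delta=\eta'-\eta$,
\[
\KL\{f_j(\cdot\,;\eta,\psi)\,\|\,f_j(\cdot\,;\eta',\psi')\}\le C\{\Delta^2e^{|\Delta|}+\log^2(\psi/\psi')\}.
\]
This is immediate for Gaussian and Bernoulli responses. For counts, the divergence equals $\KL\{f_j(\cdot\,;\eta,\psi)\|f_j(\cdot\,;\eta,\psi')\}+G(\eta')-G(\eta)$, where
\[
G(t)=-\psi e^\eta t+(\psi e^\eta+\psi')\log(1+e^t).
\]
By the Poisson representation, the first term is at most $\KL\{\Ga(\psi,1)\|\Ga(\psi',1)\}\le C\log^2(\psi/\psi')$. Also $|G'(\eta)|\le|\psi-\psi'|$ and $G''(t)\le\max(\psi,\psi')e^{|t-\eta|}$. The claim follows from Taylor's formula.

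By (A1), $\E\{(b^\top\tilde X)^2e^{|b^\top\tilde X|}\}\le C\|b\|^2$ when $\|b\|\le c_0$. Sum over $k$ and $j$ and add $\KL(\pi\|\pi')\le C\|\pi-\pi'\|^2$.
\end{proof}

\subsection{Step 1: An inverse bound for a bounded number of factors}

Consider mixtures $Q=\sum_{k\le K}\pi_kQ_k$ with $Q_k=\bigotimes_uQ_{ku}$, where $u$ runs over a fixed finite list of factors. A factor is of one of two kinds. At an \emph{anchor}, $Q_{ku}=f_u(\cdot\,;\eta_{ku},\psi_u)$ is Gaussian or negative binomial. At a \emph{block}, $Q_{ku}$ is an arbitrary probability vector on a fixed finite set. Let $\vartheta$ list the weights, the $\eta_{ku}$, the $\log\psi_u$ and the block probabilities. Let $\operatorname{dist}$ be Euclidean distance minimized over relabelings.

\begin{lemma}\label{lem:finite}
Fix $L\ge1$. Let $Q^0$ have weights at least $1/L$ and $|\eta^0_{ku}|,|\log\psi_u^0|\le L$. Suppose that each pair $k\ne l$ has either an anchor with $|\eta^0_{ku}-\eta^0_{lu}|\ge1/L$, or $2K-1$ blocks with $\TV(Q^0_{ku},Q^0_{lu})\ge1/L$. Then
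\[
\TV(Q,Q^0)\ge c\{1\wedge\operatorname{dist}(\vartheta,\vartheta^0)\}\quad\text{for all }Q,
\]
where $c$ depends only on $K$, $L$ and the list of factors.
\end{lemma}

\begin{proof}
At an anchor with $\psi$ fixed, let $\mathcal V(\eta)$ be the span of $f_u$, $\partial_\eta f_u$ and $\partial_\psi f_u$, as functions of $y$. Up to a factor free of $\eta$, this space is $e^{\psi\eta y}\operatorname{span}\{1,y,y^2\}$ in the Gaussian case. In the count case it is $(1+e^{-\eta})^{-y}\operatorname{span}\{1,y,(\Gamma'/\Gamma)(y+\psi)\}$. Comparing growth as $y\to\infty$ shows that these spaces are three-dimensional and that their sum over distinct $\eta$ is direct. All linear functionals below act on finite-dimensional spaces of functions.

If the lemma fails, there are sequences $\vartheta^t,\vartheta^{0,t}$ along which $\TV/(1\wedge\operatorname{dist})\to0$. We pass to subsequences freely. Then $\vartheta^{0,t}$ tends to some $\vartheta^0$ satisfying the hypotheses, and $Q^t\to Q^0$ in total variation. The weights and block probabilities of $Q^t$ converge. Let $\Lambda$ be the set of components with positive limiting weight.

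\emph{Limits at the anchors.} For $l\in\Lambda$, the densities $Q^t_{lu}$ are bounded by a constant times an $L^1$-convergent sequence. They are therefore tight and uniformly integrable. At a Gaussian anchor this keeps $\eta^t_{lu}$ and $\log\psi^t_u$ bounded. The tail of the limiting marginal then gives $\psi_u^t\to\psi_u^0$.

At a count anchor, $\psi^t_u\to0$ would make every limit a point mass at zero. If $\psi_u^t\to\infty$, tightness bounds the means and every limit is Poisson, possibly degenerate. Neither case is compatible with the tail of the marginal of $Q^0$. So $\psi^t_u\to\psi\in(0,\infty)$, and tightness gives $\eta^t_{lu}\to\eta_{lu}\in[-\infty,\infty)$, where $-\infty$ stands for the point mass at zero. The limiting marginal mass at $y$ is asymptotic to a constant times $y^{\psi-1}z^y$ for some $z\in(0,1)$. Hence $\psi=\psi_u^0$. We obtain
\begin{equation}\label{eq:limit}
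\sum_{l\in\Lambda}\pi_lQ_l=\sum_k\pi_k^0Q_k^0,
\end{equation}
and at each anchor the distinct laws that occur in \eqref{eq:limit} are linearly independent.

\emph{Matching the components.} Fix $k$. Consider the other components in \eqref{eq:limit}, from either side, that agree with $Q_k^0$ at all anchors. There are at most $2K-1$. To each attach the set of blocks where it differs from $Q_k^0$.

Suppose these sets had distinct representatives. On each representative block choose a functional equal to $1$ on $Q^0_{ku}$ and $0$ on the law of the represented component. On each anchor choose a functional equal to $1$ on $Q^0_{ku}$ and $0$ on all other laws that occur. On the remaining blocks use total mass. The product of these functionals turns \eqref{eq:limit} into $0=\pi_k^0$, which is false.

By Hall's marriage theorem, some nonempty family $\mathcal S_k$ of these components has sets whose union contains fewer than $|\mathcal S_k|\le2K-1$ blocks. The family contains no $Q^0_l$, because the set attached to $Q_l^0$ would have at least $2K-1$ elements. Thus $\mathcal S_k\subset\Lambda$, and its members differ from $Q_k^0$ in at most $|\mathcal S_k|-1\le K-1$ blocks. The families $\mathcal S_1,\dots,\mathcal S_K$ are disjoint. Otherwise two true components would agree at all anchors and differ in at most $2K-2$ blocks. Since $|\Lambda|\le K$, each family is a singleton, and its member equals $Q_k^0$.

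The same product functionals show that $Q^0_1,\dots,Q_K^0$ are linearly independent, so the weights agree as well. After relabeling, $\vartheta^t\to\vartheta^0$.

\emph{The derivative is injective.} Let $(\vartheta^t-\vartheta^{0,t})/\|\vartheta^t-\vartheta^{0,t}\|$ tend to a unit vector. Densities are pointwise continuously differentiable in $\vartheta$. By Fatou's lemma, the derivative at $\vartheta^0$ in this direction vanishes:
\begin{equation}\label{eq:tangent}
\sum_k\Big\{\dot\pi_kQ_k^0+\pi_k^0\sum_u\dot Q_{ku}\otimes\bigotimes_{u'\ne u}Q^0_{ku'}\Big\}=0 .
\end{equation}
Here $\dot Q_{ku}$ has sum zero at a block, and is a combination of $\partial_\eta f_u$ and $\partial_\psi f_u$ at an anchor.

Fix $k$ and $u$. At every anchor $u'$, project onto $\mathcal V(\eta^0_{ku'})$ along the other such spaces. This deletes the components that differ from $Q_k^0$ at some anchor and leaves the others unchanged. For each remaining $l\ne k$, choose two blocks other than $u$ where $Q_l^0$ differs from $Q_k^0$. All choices can be made distinct, because each $l$ has at least $2K-2$ candidates.

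On these blocks apply functionals equal to $1$ on the law of $k$ and $0$ on the law of $l$. On $u$ apply any functional $\xi$ with $\xi(Q^0_{ku})=0$. Elsewhere apply functionals equal to $1$ on the law of $k$. Each term of \eqref{eq:tangent} perturbs at most one factor, so all terms with $l\ne k$ vanish. What remains is $\pi_k^0\xi(\dot Q_{ku})=0$. Hence $\dot Q_{ku}$ is a multiple of $Q^0_{ku}$, which forces all its coefficients to vanish. Then $\dot\pi=0$ by linear independence. The unit vector is zero, a contradiction.
\end{proof}

Kontorovich \cite[Theorem 1]{Kon} proves that
\[
\TV\Big(\bigotimes_jP_j,\bigotimes_jP'_j\Big)\ge0.17\,\Big[1\wedge\Big\{\sum_j\TV^2(P_j,P_j')\Big\}^{1/2}\Big].
\]
The statement there is for finite spaces. The general case follows by reducing each coordinate to the indicator of a set attaining $\TV(P_j,P_j')$. Bound each term from below by Lemma~\ref{lem:finite} with $K=1$ and one anchor, or directly for a Bernoulli response. If $|\eta'_j|,|\log\psi'_j|\le L$ for all $j$ in a set $T$, we get, for arbitrary $\eta_j$ and $\psi_j$,
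\begin{equation}\label{eq:product}
\TV^2\Big\{\bigotimes_{j\in T}f_j(\cdot\,;\eta_j,\psi_j),\bigotimes_{j\in T}f_j(\cdot\,;\eta'_j,\psi'_j)\Big\}
\ge c_L\Big[1\wedge\sum_{j\in T}\{(\eta_j-\eta_j')^2+\log^2(\psi_j/\psi_j')\}\Big].
\end{equation}
The constant does not depend on $|T|$.

\subsection{Step 2: Grouping the responses}

For a pair $k\ne l$, call $\sum_{j\in T}\|b_{0kj}-b_{0lj}\|^2$ the \emph{mass} of $T$.

\begin{lemma}\label{lem:group}
Under (A3), the responses can be partitioned into at most $C$ pieces with the following property. Some pieces, called anchors, are single non-Bernoulli responses, and the rest are called blocks. Every pair $k\ne l$ has either an anchor of mass at least $c$, or $2K-1$ blocks each of mass at least $c$.
\end{lemma}

\begin{proof}
Fix a pair and let $\kappa=1/(4KA)$. If a non-Bernoulli response has mass at least $\kappa$, select it and declare it an anchor. Otherwise, if $2K-1$ Bernoulli responses each have mass at least $\kappa$, select these singletons. In the remaining case, (A3) shows that the responses of mass below $\kappa$ have total mass at least $4K\kappa$. Greedy grouping then selects $2K-1$ disjoint sets with masses in $[\kappa,2\kappa)$.

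Take the partition generated by the sets selected for all pairs. It has at most $C$ pieces, so each selected set contains a piece of mass at least $\kappa/C$ for its pair. Either one of these pieces is an anchor, or they are $2K-1$ distinct blocks.
\end{proof}

\subsection{Step 3: Prior mass given the column scales}

Steps 3 and 4 concern a single coefficient matrix. Transposition exchanges $p$ and $q$ in the prior, so in these two steps we assume $p\ge q$. Write $H=\rmax$. Let $\Xi\in\R^{p\times H}$ and $G\in\R^{q\times H}$ have independent standard normal entries. For $v\in[0,\infty)^H$, $V=\diag(v)$ and $M\in\R^{p\times q}$, define
\[
\cL(v;M)=\E\exp\{-\|\Xi VG^\top-M\|_F^2/2\}.
\]
This is symmetric in the entries of $v$. Integrating out $\Xi$ gives $\cL(v;M)=\E F_M(GV^2G^\top)$, where
\[
F_M(\Sigma)=\det(I+\Sigma)^{-p/2}\exp[-\tr\{M(I+\Sigma)^{-1}M^\top\}/2].
\]
The entrywise product of vectors is denoted by $\circ$.

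\begin{lemma}[Raising scales]\label{lem:raise}
If $v_h'\ge v_h$ and $v'_h>0$ for all $h$, then
\[
\cL(v;M)\le\cL(v';M)\exp\Big[q\sum_h\min\big\{\log(v_h'/v_h),\tfrac12\log(1+pv_h'^2)\big\}\Big].
\]
\end{lemma}

\begin{proof}
It suffices to change one entry $h$. Let $\kappa=\max\{v_h/v_h',(1+pv_h'^2)^{-1/2}\}$ and $t=\kappa^2v_h'^2-v_h^2\ge0$. In the integral for $\cL(v';M)$, write the $h$th column of $G$ as $\kappa z$. The Jacobian is $\kappa^q$. We have $F_M(\Sigma+tzz^\top)\ge F_M(\Sigma)e^{-pt\|z\|^2/2}$ and $\kappa^2+pt\le1$. Therefore $\cL(v';M)\ge\kappa^q\cL(v;M)$.
\end{proof}

The next lemma is the source of rank adaptation. Doubling a center of rank $r$ can be offset by a change of scales whose total size is of order $r$, however large $H$ is.

\begin{lemma}[Doubling the center]\label{lem:center}
Let $1\le r\le\min(q,H)$ and $H\le Aq$. There is a set $\mathcal M\subset[1,33]^H$ of at most $e^{CH}$ vectors, each with $\sum_h\log m_h\le Cr$, with the following property. If $\rank M\le r$, all $v_h>0$, and at least $r$ of the $v_h$ are at least $p^{-1/2}$, then
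\[
\cL(v;M)\le e^{Cpr}\max_{m\in\mathcal M}\cL(m\circ v;2M).
\]
\end{lemma}

\begin{proof}
By rotation invariance take $M=(M_1,0)$, where $M_1$ has $r$ columns. Let $G_1$ be the first $r$ rows of $G$ and $G_2$ the rest. Put
\[
\Omega=(V^{-2}+G_2^\top G_2)^{-1},\qquad T=I_r+G_1\Omega G_1^\top .
\]
The matrix $T$ is a Schur complement in $I+GV^2G^\top$, so
\begin{equation}\label{eq:schur}
F_M(GV^2G^\top)=\det(I+G_2V^2G_2^\top)^{-p/2}\det(T)^{-p/2}\exp\{-\tr(M_1T^{-1}M_1^\top)/2\}.
\end{equation}

\emph{A change of variables.} Fix a set $\mathcal I$ of $r$ indices with $v_h\ge p^{-1/2}$, and let $G_{2,\mathcal I}$ be the corresponding columns of $G_2$. Let the rows of $\Delta=\Delta(G_2)\in\R^{r\times H}$ be orthogonal leading eigenvectors of $\Omega$, chosen measurably and scaled so that $\Delta\Omega\Delta^\top=I_r$. Then $\|\Delta\|_F^2$ is the sum of the $r$ smallest eigenvalues of $\Omega^{-1}$. This is at most the sum of any $r$ diagonal entries, so
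\begin{equation}\label{eq:Delta}
\|\Delta\|_F^2\le pr+\|G_{2,\mathcal I}\|_F^2 .
\end{equation}
The polar decomposition gives an orthogonal $O$ for which $G_1\Omega\Delta^\top O^\top$ is positive semidefinite. For every unit vector $u$ we then have $\|u^\top(G_1+O\Delta)\Omega^{1/2}\|^2\ge u^\top Tu\ge1$. Choose $\hat O$ within operator distance $1/2$ of $O$ from a fixed net of at most $5^{r^2}$ orthogonal matrices. Define $G'$ by
\[
G_1'=4(G_1+\hat O\Delta),\qquad G_2'=G_2 .
\]
Then $4\,u^\top Tu\le\|u^\top G_1'\Omega^{1/2}\|^2\le32\,u^\top Tu$. The new Schur complement thus satisfies $4T\preceq T'\preceq33T$, and \eqref{eq:schur} yields
\begin{equation}\label{eq:F}
F_M(GV^2G^\top)\le33^{pr/2}F_{2M}(G'V^2G'^\top).
\end{equation}

\emph{Comparing Gaussian densities.} Let $U\in\R^{r\times H}$ have orthonormal rows whose span contains the rows of $G_1'$. Choose $\hat U$ within operator distance $1/12$ of $U$ from a fixed net of size at most $25^{rH}$. Let $P$ project onto the span of the rows of $\hat U$ and the coordinate vectors indexed by $\mathcal I$. Then $\rank P\le2r$ and $\|G_1'(I-P)\|_F\le\|G_1'\|_F/12$. Put $W=I+127P$. By \eqref{eq:Delta},
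\begin{align*}
\|G_1'W^{-1/2}\|_F^2&\le\|G_1'\|_F^2/64\le\tfrac12\big(\|G_1\|_F^2+pr+\|G_{2,\mathcal I}\|_F^2\big),\\
\|G_2W^{-1/2}\|_F^2&\le\|G_2\|_F^2-\tfrac12\|G_{2,\mathcal I}\|_F^2 .
\end{align*}
Let $\varphi_W$ be the density of a $q\times H$ matrix with independent $\mathcal N(0,W)$ rows. Adding the two bounds and using $\det W\le128^{2r}$ gives $\varphi_I(G)\le e^{Cpr}\varphi_W(G')$.

For fixed $\hat O$ and $G_2$, the map $G_1\mapsto G_1'$ is affine with Jacobian $4^{rH}\ge1$. Multiply the density bound by \eqref{eq:F}, sum over the at most $e^{Cpr}$ pairs $(\hat O,\hat U)$, and integrate. This gives
\[
\cL(v;M)\le e^{Cpr}\max_W\int F_{2M}(G'V^2G'^\top)\,\varphi_W(G')\,dG'.
\]

\emph{Returning to diagonal scales.} Under $\varphi_W$ the rows of $G'V$ have covariance $VWV$. The law of $G'V^2G'^\top$ depends only on the eigenvalues of this matrix. Since $V^2\preceq VWV\preceq128V^2$, these eigenvalues can be written as $m_h^2v_h^2$, with $1\le m_h\le\sqrt{128}$ and $\prod_hm_h^2=\det W$. The last integral is therefore $\cL(m\circ v;2M)$, and $\sum_h\log m_h\le r\log128$.

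Round each $\log m_h$ up to a multiple of $r/H$. By Lemma~\ref{lem:raise} this costs a factor of at most $e^{qr}$. The rounded vectors correspond to $H$ nonnegative integers with sum at most $CH$, so there are at most $e^{CH}$ of them.
\end{proof}

\subsection{Step 4: A doubling inequality for the MGP prior}

\begin{lemma}\label{lem:mgp}
Let $p\ge q$, $H\le Aq$, $\|B_0\|_F\le A\sqrt{p+q}$ and $r=\max(1,\rank B_0)\le H$. For $N\ge p+q$ put
\[
J=\lceil\log N/\log(p+q)\rceil,\qquad D=pr+q\min(H,rJ).
\]
Let $\zeta(\beta)=\int\exp(-\beta\|B-B_0\|_F^2/2)\,\Pi(dB)$. Then for $1\le\beta\le N$,
\[
\zeta(\beta)\ge e^{-CD\log N}\qquad\text{and}\qquad\zeta(\beta)\le e^{CD}\zeta(4\beta).
\]
\end{lemma}

\begin{proof}
Put $\delta_0=b_\phi\phi$, $v_{-1}=b_\phi\sqrt\beta$, and $v_h=v_{h-1}/\delta_h$ for $0\le h\le H$. With $M=\sqrt\beta B_0$,
\[
\zeta(\beta)=\E\cL(v;M),\qquad\zeta(4\beta)=\E\cL(2v;2M),
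\]
where only $v_1,\dots,v_H$ enter $\cL$. The density of $(\log v_0,\dots,\log v_H)$ is $\prod_h\kappa_h(v_{h-1}/v_h)$. Here $\kappa_h(t)=t^ae^{-t}/\Gamma(a)$, and $a\in\{a_\phi,a_1,a_2\}$ is the shape of $\delta_h$.

\emph{(i) The lower bound.} Require $\delta_h\in[1,1+1/r]$ for $h\le r$. Require $\delta_h\in[p+q,p+q+1]$ for the next $\min(H-r,2J)$ indices, and $\delta_h\ge1$ for the rest. This event has probability at least $e^{-Cpr\log N}$, and on it $v_h\asymp\sqrt\beta$ for $h\le r$.

The singular value decomposition gives $M=\sum_{h=1}^rv_h\xi_hz_h^\top$, where $\|\xi_h\|^2=\|z_h\|^2$ is at most $C$ times the $h$th singular value of $B_0$. These squared norms sum to at most $Cpr$. So with probability at least $e^{-Cpr\log N}$, the first $r$ columns of $\Xi$ and $G$ are entrywise within $N^{-3}$ of the $\xi_h$ and $z_h$. These columns then reproduce $M$ up to Frobenius error $C$. Hence
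\[
\cL\{(v_1,\dots,v_r,0,\dots,0);M\}\ge e^{-Cpr\log N}.
\]
Now raise the zeros to the $v_h$ by Lemma~\ref{lem:raise}. The next $\min(H-r,2J)$ columns each contribute at most $Cq\log N$ to the exponent. The later ones have $v_h^2\le CN^{-3}$ and contribute at most $C$ in total. This proves the first claim.

\emph{(ii) Few scales are very large.} Let $\ell=\ell(v)$ count the $h\ge1$ with $v_h>N^{16}$. Keep $\ell_1=\min(\ell,\lceil q/2\rceil)\ge\ell/(2A)$ of these columns of $G$. Their Gram determinant is a product of independent $\chi^2_\nu$ variables with $\nu\ge(q+1)/2$. For such $\nu$,
\[
\E(\chi_\nu^2)^{-q/8}=2^{-q/8}\,\Gamma(\nu/2-q/8)/\Gamma(\nu/2)\le5 .
\]
Since $F_M(\Sigma)\le\det(I+\Sigma)^{-q/8}$, we get $\cL(v;M)\le(5N^{-4q})^{\ell_1}\le N^{-q\ell/(2A)}$. By (i), there is a constant $C_1$ such that
\begin{equation}\label{eq:ceil}
\zeta(\beta)\le2\,\E\big[\cL(v;M)\mathbf 1\{q\ell(v)\le C_1D\}\big].
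\end{equation}

\emph{(iii) The last $r$ scales may be taken not too small.} Let $e_h=(pH)^{-1/2}$ for $0\le h\le H-r$, and $e_h=p^{-1/2}$ for $h>H-r$. Put $\tilde v_h=v_h$ if $v_h\ge e_h$. Otherwise draw $\tilde v_h$ independently and log-uniformly from $[e_h,2e_h]$. Put $\tilde v_{-1}=v_{-1}$. Then $\ell(\tilde v)=\ell(v)$, and Lemma~\ref{lem:raise} gives $\cL(v;M)\le e^{Cqr}\cL(\tilde v;M)$.

We compare the laws of $\tilde v$ and $v$. Condition on both sequences up to index $h-1$, and write $x=v_{h-1}$ and $\tilde x=\tilde v_{h-1}$. The density of $\log\tilde v_h$ at $\log y$ is
\[
\kappa_h(x/y)\mathbf 1\{y\ge e_h\}+\Prob(\delta_h>x/e_h)\mathbf 1\{e_h\le y\le2e_h\}/\log2 .
\]
Either $x=\tilde x$ or $x<\tilde x\le2e_h$, so the first term is at most $e^2\kappa_h(\tilde x/y)$. If $\tilde x>2e_h$, then $x=\tilde x$ and the second term is at most $C\kappa_h(\tilde x/y)$, because $\Prob(\delta_h>t)\le Ct^ae^{-t}$ for $t\ge2$. If $\tilde x\le2e_h$, the second term is at most $C(e_h/\tilde x)^a\kappa_h(\tilde x/y)$.

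The ratio $e_h/\tilde x$ is at most $1/b_\phi$ for $h=0$, at most $\sqrt H$ for $h=H-r+1$, and at most $1$ otherwise. Multiplying over $h$, the law of $\tilde v$ is at most $e^{CH}$ times the law of $v$. Let $\mathcal W$ be the set of $v$ with $q\ell(v)\le C_1D$ whose last $r$ entries are at least $p^{-1/2}$. From \eqref{eq:ceil} and Lemma~\ref{lem:center},
\begin{equation}\label{eq:floor}
\zeta(\beta)\le e^{CD}\E\big[\cL(v;M)\mathbf 1_{\mathcal W}(v)\big]\le e^{C'D}\sum_{m\in\mathcal M}\E\big[\cL(m\circ v;2M)\mathbf 1_{\mathcal W}(v)\big].
\end{equation}

\emph{(iv) Absorbing $m$ into the prior.} Fix $m\in\mathcal M$ and put $m_{-1}=2$ and $m_0=1$. Call $h\ge0$ \emph{steep} if $\delta_h>p+q$. Cut $\{-1,\dots,H\}$ into \emph{runs}, starting a new run at every index that is not steep. Let $m_h'$ be the largest $m_i$ over indices $i\le h$ in the run of $h$. For a run $\mathcal R$ let $\sigma_{\mathcal R}=\max_{h\in\mathcal R}\log m_h$. Then $\sum_{\mathcal R}\sigma_{\mathcal R}\le Cr$.

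Define $v_h'=m_h'v_h/2$. Then $v'_{-1}=v_{-1}$, and the new ratios are $\delta_h'=\delta_hm'_{h-1}/m_h'\ge\delta_h/33$. At a steep index, $\delta'_h\le\delta_h$. At any other index $h\ge0$,
\[
\delta_h'-\delta_h\le(p+q)(m'_{h-1}-1)\le Cp\,\sigma_{\mathcal R},
\]
where $\mathcal R$ is the run ending at $h-1$. Therefore
\begin{equation}\label{eq:prior}
\prod_h\kappa_h(\delta_h)\le e^{Cpr}\prod_h\kappa_h(\delta_h').
\end{equation}

Next apply Lemma~\ref{lem:raise} to $m\circ v\le m'\circ v=2v'$, for $v\in\mathcal W$. Indices with $v_h>N^{16}$ contribute at most $Cq\ell(v)\le CD$ to the exponent. Indices with $v_h<(pH)^{-1/2}$ contribute at most $Cq$ in total. Along a run, $v_h$ falls by a factor exceeding $p+q$ at every step, so each run contains at most $CJ$ of the remaining indices. Each of these contributes at most $q\sigma_{\mathcal R}$, for a total of at most $Cq\min(H,rJ)$. Thus
\begin{equation}\label{eq:lik}
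\cL(m\circ v;2M)\le e^{CD}\cL(2v';2M).
\end{equation}
For a fixed set of steep indices, $\log v\mapsto\log v'$ is a translation. There are at most $2^{H+1}$ such sets. By \eqref{eq:prior} and \eqref{eq:lik}, each expectation in the last sum of \eqref{eq:floor} is at most $e^{CD}\zeta(4\beta)$. Since $|\mathcal M|\le e^{CH}$ and $H\le AD$, the second claim follows.
\end{proof}

\subsection{Step 5: A partition of the unbounded parameter space}

The MGP has polynomial tails, so we avoid bounding the coefficients. Let $\Theta_n$ consist of all parameters with ranks at most $\rmax$ and $e^{-n}\le\psi_j\le n$ for every $j$.

\begin{lemma}\label{lem:cover}
Let $d_n\le n$. There are an event $E$ with $P_{\theta_0}(E^c)\le C/n$ and a partition of $\Theta_n$ into at most $n^{Cd_n}$ sets such that $\int_E|f_\theta-f_{\theta'}|\le C/n$ whenever $\theta$ and $\theta'$ lie in the same set.
\end{lemma}

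\begin{proof}
By (A1) and (A2), $\max_{k,j}|\eta_{0kj}(X)|\le C\log n$ outside an event of probability $C/n$. By Markov's inequality we may take $E=\{\max_j|y_j|\le n^{C_2}\}$ for a large constant $C_2$.

Round the weights to precision $1/n$ and each $\log\psi_j$ to precision $n^{-3}$. This leaves at most $n^{Cd_n}$ possibilities. Rounding $\psi_j$ changes a response law by a Kullback--Leibler divergence of at most $C(1+\psi_j)n^{-6}$, uniformly in $\eta$. For counts this follows from the gamma comparison in Lemma~\ref{lem:kl}. The total change in $L^1$ is therefore at most $C/n$, and we may treat $\pi$ and $\psi$ as fixed.

Let $\nu_j$ be the measure on $\R$ with density $t\mapsto\int_{|y|\le n^{C_2}}|\partial_tf_j(y;t,\psi_j)|\,dy$. For each $y$, the function $t\mapsto f_j(y;t,\psi_j)$ is monotone or unimodal and is bounded by $C\sqrt n$. Hence $\nu_j(\R)\le n^C$. Let $\nu$ be the measure $P_X(dx)\nu_j(dt)$ on quadruples $(x,k,j,t)$, and let $\mathcal G_\theta=\{(x,k,j,t):t\le\eta_{kj}(x)\}$. Changing one response at a time gives
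\[
\int_E|f_\theta-f_{\theta'}|\le\nu(\mathcal G_\theta\,\triangle\,\mathcal G_{\theta'}).
\]
Whether a given point lies in $\mathcal G_\theta$ is decided by the sign of a quadratic polynomial in the at most $d_n$ entries of $(\mu_k,L_k,R_k)_k$. By Warren's bound \cite{Warren,GJ}, $N\ge d$ quadratic polynomials in $d$ variables have at most $(CN/d)^d$ sign patterns. So the sets $\mathcal G_\theta$ have Vapnik--Chervonenkis dimension at most $Cd_n$. A class of sets of dimension $d\ge1$ can be covered, in $L^1$ of any probability measure, by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon\in(0,1)$ \cite{Haussler}. Apply this to the normalization of $\nu$ with $\epsilon=n^{-C}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}: the inverse bound}

\begin{proof}
Use the partition of Lemma~\ref{lem:group}. Fix a small constant $\epsilon\le1/(8K!)$. By (A1) and (A2), we can choose $t>0$ with $\omega(t)\le\epsilon$, and $L\ge A$ such that the set
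\[
\mathcal O(x)=\{j:\max_k|\eta_{0kj}(x)|\le L\}
\]
satisfies $\Prob\{j\notin\mathcal O(X)\}\le\epsilon$ for every $j$.

\emph{Separation at most design points.} Take a pair $k\ne l$ and one of the pieces that Lemma~\ref{lem:group} provides for it. Call $j$ bad at $x$ if $j\notin\mathcal O(x)$ or $|\eta_{0kj}(x)-\eta_{0lj}(x)|<t\|b_{0kj}-b_{0lj}\|$. Each $j$ is bad with probability at most $2\epsilon$. By Markov's inequality, with probability at least $1-4\epsilon$ the bad indices carry at most half the mass of the piece. There are boundedly many pairs and pieces. For small $\epsilon$ we thus obtain a set $\mathcal X$ with $P_X(\mathcal X)\ge3/4$ on which all anchors lie in $\mathcal O(x)$ and each such piece $T$ satisfies
\begin{equation}\label{eq:sep}
\sum_{j\in T\cap\mathcal O(x)}\{\eta_{0kj}(x)-\eta_{0lj}(x)\}^2\ge c .
\end{equation}

\emph{The bound at a fixed point.} Fix $x\in\mathcal X$ and discard the responses outside $\mathcal O(x)$. On each block, the components of $\theta$ and $\theta_0$ give $2K$ densities. Replace the observation in that block by the indicators of all pairwise comparisons between these densities. This statistic takes at most $2^{K(2K-1)}$ values and preserves the total variation distance between any two of the $2K$ laws.

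The reduced mixtures have the form of Step 1, with boundedly many possible lists of factors. By \eqref{eq:sep} and \eqref{eq:product}, the true one satisfies the hypotheses of Lemma~\ref{lem:finite}. Let $T_x$ be the total variation distance between $f_\theta(\cdot\mid x)$ and $f_{\theta_0}(\cdot\mid x)$. The reduction cannot increase it. So if $T_x$ is below a small constant, one permutation matches the weights, the anchor parameters and the block laws to within $CT_x$. Applying \eqref{eq:product} inside each block gives $T_x\ge c_1\{1\wedge\min_\tau e_\tau(x)\}$ for a constant $c_1$, where
\[
e_\tau^2(x)=\sum_k(\pi_k-\pi_{0\tau(k)})^2+\sum_{j\in\mathcal O(x)}\Big[\log^2(\psi_j/\psi_{0j})+\sum_k\{(b_{kj}-b_{0\tau(k)j})^\top\tilde x\}^2\Big].
\]

\emph{Integration over the design.} Let $\bar T=\E T_X=\TV(P_\theta,P_{\theta_0})$. We may assume $4\bar T<c_1$. By Markov's inequality, $\min_\tau e_\tau(x)\le4\bar T/c_1$ on a subset of $\mathcal X$ of probability at least $1/2$. A single $\tau$ achieves this on a set $\mathcal X'$ of probability at least $1/(2K!)$. For every $j$ and every vector $b$,
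\[
\Prob\big\{X\in\mathcal X',\ j\in\mathcal O(X),\ |b^\top\tilde X|\ge t\|b\|\big\}\ge\frac1{2K!}-2\epsilon\ge\frac1{4K!}.
\]
Taking expectations term by term gives
\[
c\|\theta-\theta_0\|_\tau^2\le\E\{e_\tau^2(X)\mathbf 1_{\mathcal X'}(X)\}\le(4\bar T/c_1)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: posterior contraction}

\begin{proof}
Write $d=d_\Theta(\theta,\theta_0)$, $\rho=1\wedge d^2$ and $f_0=f_{\theta_0}$. The constant in the hypothesis $D_n\log n\le cn$ is chosen last. In particular $n$ may be assumed large and $p+q\le n$. Lemma~\ref{lem:kl} gives $d_H^2\le C\rho$. With labels aligned, define
\[
\ell_\theta(x,y)=\tfrac12\big\|\sqrt{\gamma_\theta(x,y)}-\sqrt{\gamma_{\theta_0}(x,y)}\big\|^2,\qquad u_\theta=(\rho+\ell_\theta)/2\in[0,1].
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\E_0\int\sum_{i=1}^nu_\theta(X_i,Y_i)\,\Pi_\alpha(d\theta\mid\text{data})\le CD_n .
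\end{equation}
For a small constant $\lambda\in(0,1)$ let $\tilde f_\theta=f_\theta e^{\lambda u_\theta}$, and put
\[
\mathcal N=\int\prod_i(\tilde f_\theta/f_0)^\alpha(X_i,Y_i)\,d\Pi,\qquad
\mathcal D=\int\prod_i(f_\theta/f_0)^\alpha(X_i,Y_i)\,d\Pi .
\]
By Jensen's inequality, the left side of \eqref{eq:goal} is at most $(\alpha\lambda)^{-1}\E_0\log(\mathcal N/\mathcal D)$.

\emph{Prior mass.} Let $\cZ(\beta)=\int e^{-\beta d^2/2}\,d\Pi$. It lies between the maximum and the sum over $\tau$ of the same integrals with $\|\theta-\theta_0\|_\tau$ in place of $d$, and each of those factorizes. For $\beta\ge1$, the factor for the weights is of order $\beta^{-(K-1)/2}$. The factor for each $\mu_{kj}$ or free $\log\psi_j$ is of order $\beta^{-1/2}$, because its prior density is bounded above, and bounded below near the truth. There are at most $(K+1)q$ of these scalar factors. Lemma~\ref{lem:mgp}, with $N$ a constant multiple of $n$, applies to the matrix factors. Iterating it a bounded number of times, for any fixed $0<c'<C'$ we get
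\begin{equation}\label{eq:Z}
\cZ(C'n)\ge e^{-Cd_n^*\log n},\qquad\cZ(c'n)\le e^{Cd_n^*}\cZ(C'n).
\end{equation}
By the first bound and the hypothesis on $n$, terms of the form $e^{-cn}$ are negligible against $\cZ$ below.

\emph{The denominator.} By Lemma~\ref{lem:kl}, $\KL(P_{\theta_0}\|P_\theta)\le C_3d^2$ when $d\le c_0$. Apply Jensen's inequality under the probability proportional to $e^{-C_3nd^2}\mathbf 1\{d\le c_0\}\,d\Pi$. It gives
\begin{equation}\label{eq:den}
\E_0\log\mathcal D\ge\log\int_{d\le c_0}e^{-C_3nd^2}\,d\Pi\ge\log\{\cZ(2C_3n)/2\}.
\end{equation}

\emph{One observation.} First, $\int u_\theta f_\theta\le C\rho$. This is trivial for $d>c_0$. For $d\le c_0$, write
\[
\sqrt{f_\theta}\big(\sqrt{\gamma_\theta}-\sqrt{\gamma_{\theta_0}}\big)=\big(\sqrt{f_\theta\gamma_\theta}-\sqrt{f_0\gamma_{\theta_0}}\big)+\sqrt{\gamma_{\theta_0}}\big(\sqrt{f_0}-\sqrt{f_\theta}\big).
\]
By Lemma~\ref{lem:kl}, both terms on the right have squared $L^2$ norm at most $Cd^2$.

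Let $\nu$ be a probability on the parameters and let $0<a<1$. Put $\bar f=\int f_\theta\,d\nu$ and $\chi=\int(\sqrt{f_0}-\sqrt{\bar f})^2$. Then $\int\tilde f_\theta\,d\nu\le\bar f(1+2\lambda\bar u)$, where $\bar u=\int u_\theta f_\theta\,d\nu/\bar f\in[0,1]$. H\"older's inequality gives $\int f_0^{1-a}\bar f^a\le1-\min(a,1-a)\chi$. Also $f_0^{1-a}\bar f^a\le3\bar f+2(\sqrt{f_0}-\sqrt{\bar f})^2$ and $\chi\ge\TV^2(\bar f,f_0)$. For $\lambda\le\min(a,1-a)/8$ it follows that
\begin{equation}\label{eq:one}
\int f_0^{1-a}\Big(\int\tilde f_\theta\,d\nu\Big)^a\le1-\tfrac12\min(a,1-a)\TV^2(\bar f,f_0)+C\lambda\int\rho\,d\nu ,
\end{equation}
with $C$ independent of $\lambda$.

\emph{The numerator for $\alpha<1$.} Take $a=\alpha$ and let $\nu$ be a point mass. By \eqref{eq:inverse}, the right side of \eqref{eq:one} is at most $e^{-c\rho}$ if $\lambda$ is small. Hence $\E_0\mathcal N\le\int e^{-cn\rho}\,d\Pi\le2\cZ(2cn)$. Together with $\E_0\log\mathcal N\le\log\E_0\mathcal N$, \eqref{eq:Z} and \eqref{eq:den}, this proves \eqref{eq:goal}.

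\emph{The numerator for $\alpha=1$.} Let $\mathcal N_{\mathcal A}$ be the part of the integral $\mathcal N$ over a set $\mathcal A$. Suppose that for $a=1/2$ the left side of \eqref{eq:one} is at most $e^{-b}$ for every $\nu$ carried by $\mathcal A$. Each new observation multiplies $\mathcal N_{\mathcal A}$ by $\int\tilde f_\theta\,d\nu/f_0$, for such a $\nu$ determined by the earlier observations. Successive conditioning, as in \cite{Walker}, gives
\begin{equation}\label{eq:walker}
\E_0\mathcal N_{\mathcal A}^{1/2}\le e^{-nb}\,\Pi(\mathcal A)^{1/2}.
\end{equation}
We split the parameter space into four regions.

(a) On $\{d^2\le d_n/n\}$, inequality \eqref{eq:walker} holds with $b=-Cd_n/n$.

(b) For $s=4^id_n/n$ with $i\ge0$, consider the shell $\{s<d^2\le4s,\ d\le c_0\}$. The differences $B_k-B_{0\tau(k)}$ have rank at most $2\rmax$. The $p\times q$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(p+q+1)r}$ \cite[Lemma 3.1]{CP}. Combine this with grids for the norms, a Euclidean net for the other parameters, and the $K!$ permutations. For any fixed $\epsilon>0$, the shell splits into $e^{Cd_n}$ cells of $\|\cdot\|_{\rm id}$-diameter at most $\epsilon\sqrt s$.

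By Lemma~\ref{lem:kl} and Pinsker's inequality, each cell has total variation diameter at most $C\epsilon\sqrt s$, with $C$ independent of $\epsilon$. For small $\epsilon$, \eqref{eq:inverse} then shows that every mixture over the cell is at distance at least $c\sqrt s$ from $P_{\theta_0}$. For small $\lambda$, \eqref{eq:walker} holds with $b=c_2s$ for a constant $c_2$. Since $\Pi(d^2\le4s)\le e^{c_2ns}\cZ(c_2n/2)$, summing over the cells, the shells and region (a) gives at most $e^{Cd_n}\cZ(c_2n/2)^{1/2}$.

(c) Split $\Theta_n\cap\{d>c_0\}$ by Lemma~\ref{lem:cover}. Pick $\theta_*$ in a cell. By \eqref{eq:inverse} there is an event $E_*$ with $P_{\theta_0}(E_*)-P_{\theta_*}(E_*)\ge c$. For every $\theta$ in the cell,
\[
P_{\theta_0}(E_*\cap E)-P_\theta(E_*\cap E)\ge c-C/n\ge c/2 .
\]
This inequality passes to mixtures. So for small $\lambda$, \eqref{eq:walker} holds with a constant $b>0$. These cells contribute at most $n^{Cd_n}e^{-bn}\le e^{-cn}$.

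(d) The gamma priors give $\Pi(\Theta_n^c)\le e^{-cn}$. Hence $\E_0\mathcal N_{\Theta_n^c}^{1/2}\le\{e^{\lambda n}\Pi(\Theta_n^c)\}^{1/2}\le e^{-c'n}$ for small $\lambda$.

The square root is subadditive, so $\E_0\mathcal N^{1/2}\le e^{Cd_n}\cZ(c_2n/2)^{1/2}$. Finally $\E_0\log\mathcal N\le2\log\E_0\mathcal N^{1/2}$. With \eqref{eq:Z}, \eqref{eq:den} and $d_n^*\le2d_n$, this proves \eqref{eq:goal}. The tail bound is Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound}

\begin{proof}
Suppose $p\ge q$. Otherwise exchange the roles of rows and columns in the construction. Let $V_k\in\R^{q\times\bar r_k}$ have orthonormal columns whose span contains the rows of $B_{0k}$. For sign matrices $\xi_k\in\{-1,1\}^{p\times\bar r_k}$, let $\theta(\xi)$ agree with $\theta_0$ except that
\[
B_k=B_{0k}+tn^{-1/2}\xi_kV_k^\top .
\]
There are $p\sum_k\bar r_k\ge s/2$ signs. For a small constant $t$, every $\theta(\xi)$ lies in $\mathcal U$. By (A3), the identity permutation attains $d_\Theta$ between any two of them. Thus $d_\Theta^2\{\theta(\xi),\theta(\xi')\}$ equals $4t^2/n$ times the Hamming distance, and it is at most $1$.

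By Lemma~\ref{lem:kl}, sign vectors at Hamming distance one give sample laws with Kullback--Leibler divergence at most $Ct^2\le1/2$. Their total variation distance is then at most $1/2$. By Assouad's argument \cite[Section 2.7]{Tsy}, under uniformly random signs every estimator errs on each sign with probability at least $1/4$. Its maximal expected Hamming error is therefore at least $s/8$.

Replacing $\hat\theta$ by a nearest $\theta(\xi)$ in the pseudometric $1\wedge d_\Theta$ at most doubles its error, which proves the first claim. The same argument applies to $d_H$, since $d_H\ge\TV/\sqrt2\ge c\,d_\Theta$ between the $\theta(\xi)$ by Theorem~\ref{thm:inverse}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:eig} and~\ref{cor:psm}}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
The matrix $P_kB_k$ is a best approximation of $B_k$ with rank at most $\rank B_{0k}$. Hence $\|(I-P_k)B_{0k}\|_F\le2\|B_k-B_{0k}\|_F$, and
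\[
\|P_k-P_{0k}\|_F^2=2\|(I-P_k)P_{0k}\|_F^2\le8\|B_k-B_{0k}\|_F^2/g^2 .
\]
Sum over $k$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psm}]
The matrix $S(\theta)$ does not depend on the labeling. With labels aligned, $\|\gamma_\theta-\gamma_{\theta_0}\|_1^2\le8\ell_\theta$. Therefore
\[
\{S_{ii'}(\theta)-S_{ii'}(\theta_0)\}^2\le16\{\ell_\theta(X_i,Y_i)+\ell_\theta(X_{i'},Y_{i'})\}.
\]
Sum over $i$ and $i'$, and use Jensen's inequality and \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMR} E.~S. Allman, C. Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{Alq} P. Alquier. Bayesian methods for low-rank matrix estimation: short survey and theoretical study. arXiv:1306.3862, 2013.
\bibitem{BNHR} N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.
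\bibitem{BD} A. Bhattacharya and D.~B. Dunson. Sparse Bayesian infinite factor models. \emph{Biometrika} 98, 2011.
\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 2019.
\bibitem{BSW} F. Bunea, Y. She and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 2011.
\bibitem{CP} E.~J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{Catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{CBM} A. Chakraborty, A. Bhattacharya and B.~K. Mallick. Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. \emph{Biometrika} 107, 2020.
\bibitem{Chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
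\bibitem{DDN} D. Do, L. Do and X. Nguyen. Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.
\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{GZ} C. Gao and H.~H. Zhou. Rate-optimal posterior contraction for sparse PCA. \emph{Ann. Statist.} 43, 2015.
\bibitem{GGV} S. Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{Han} Q. Han. Oracle posterior contraction rates under hierarchical priors. arXiv:1704.07513.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
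\bibitem{Hennig} C. Hennig. Identifiability of models for clusterwise linear regression. \emph{J. Classification} 17, 2000.
\bibitem{HN} N. Ho and X. Nguyen. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.
\bibitem{HK} H.-H. Huang and S. Kang. Bayesian low-rank latent-cluster regression for mixed health outcomes. arXiv:2605.11935, 2026.
\bibitem{KLNH} A. Khalili, P. Liu, H. Nguyen and N. Ho. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851, 2026.
\bibitem{KA} E.~M. Khribch and P. Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.
\bibitem{Kon} A. Kontorovich. On the tensorization of the variational distance. \emph{Electron. Commun. Probab.} 30, 2025. arXiv:2409.10368.
\bibitem{PRH} T. Pham, A. Rinaldo and N. Ho. Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610, 2026.
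\bibitem{TMM} B. Tahmasebi, S.~A. Motahari and M.~A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
\bibitem{Teicher} H. Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Walker} S. Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2004.
\bibitem{WY} C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\end{document}
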